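# Branching Trees of Network-Independent Size for Min-Max Node Attacks in Service Networks

Claude

*Autonomous unpublished manuscript*

An attacker removes at most $K$ of the $V$ nodes of a service network, and the operator places $M$ controllers. A node survives if it can still reach a controller. Fortz, Mycek, Pióro and Tomaszewski derived a compact formulation of the attacker's min-max problem from a relaxation that is exact once the whole attack is fixed. We show that much less needs to be fixed. For weighted nodes, and for the count of node pairs, we give a compact exact formulation in which a branching tree with $(K/\varepsilon)^{O(K)}$ leaves closes the gap to a factor $1+\varepsilon$. This bound does not depend on the network, and one tree serves every $M$. For each fixed $K\ge2$, the earlier bilevel-based formulation can need $\Omega(V^{\lfloor K/2\rfloor})$ leaves to reach the factor $1.1$. For the operator's max-min problem with weighted nodes, we give a single-level formulation whose optimal placements are within a factor $1-\varepsilon$ of the best. Its size is linear in the size of the network for fixed $K$ and $\varepsilon$.

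**KEYWORDS** service networks, node attacks, controller placement, bilevel optimization, branch-and-bound, parameterized approximation

## 1 | INTRODUCTION

We study networks whose nodes provide service only while they are connected to a controller, as the switches of a software defined network do. An attack removes some nodes, together with any controllers they house. Two problems arise, depending on who moves first. In the Node Attack Optimization Problem (NAOP), the attacker minimizes the service that remains after the operator's best response. In the Controller Placement Optimization Problem (CPOP), the operator maximizes the service that remains after the worst attack.

Fortz et al. [9] modeled NAOP as a bilevel program. Their Theorems 1 and 3 state that, for a fixed binary attack, the operator's linear program and its dual have integral optimal solutions. This yields their compact formulation $\mathbb F4$. The theorems give no bound while the attack is fractional, and for fixed $K$ there are on the order of $V^K$ binary attacks. The authors point out three difficulties: their relaxations are weak, their bilevel model does not readily cover node weights or node pairs, and they know no structure that would give a single-level formulation of CPOP.

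We address all three. Throughout, $0<\varepsilon\le1/2$.

- We introduce a compact formulation $\mathbb F5$ that retains both integrality properties. It is exact for arbitrary positive weights on nodes and node pairs (Theorem 1).
- Our main result concerns fractional attacks. For weighted nodes, and for unweighted pairs, a branching tree with $(K/\varepsilon)^{O(K)}$ leaves makes the relaxation of $\mathbb F5$ accurate within $1+\varepsilon$, for all $M$ at once (Theorem 4). The budget $K$ is never exceeded. We obtain a parameterized approximation scheme and an exact extended formulation with integrality gap at most $1+\varepsilon$ (Corollary 5).
- No rule that branches on the variables of $\mathbb F4$ has such a guarantee (Theorem 6).
- For weighted nodes, the attacker's response to a placement is described, up to a small error, by minimum cut problems that can be listed before the placement is known. Dualizing them gives a $(1-\varepsilon)$-approximate single-level formulation of CPOP (Theorem 8).

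Section 2 reviews related work and Section 3 fixes the notation. Sections 4 and 5 treat NAOP and CPOP, respectively, and Section 6 discusses limitations. Proofs are collected in the appendices.

## 2 | RELATED WORK

Gutowski et al. [12] proved that NAOP is NP-complete and that CPOP is $\Sigma_2^P$-complete. They also gave algorithms for attacking a fixed placement in interval graphs and graphs of bounded treewidth. For $M=1$, NAOP is the component order connectivity problem, which is W[1]-hard in the parameter $K$ [6].

The closest approximation results concern special cases. Feige and Mahdian [8] find small separators that leave components of size at most $(\alpha+\varepsilon)V$, where $\alpha\ge2/3$. Their dependence on $K$ is single-exponential for fixed $\varepsilon$, which is better than ours, but the error is additive and only the largest component counts. Knop et al. [15] approximate the total number of connected pairs with a scheme parameterized by treewidth. Encz et al. [7] analyze branch-and-bound as an approximation scheme for knapsack and scheduling problems. We know of no earlier network-independent bound on branching trees for NAOP.

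Several of our tools are borrowed. The objective of $\mathbb F5$ follows [9], and pairwise connectivity variables are standard in critical node detection [1]. Monitoring a network through a few nodes of a spanning tree goes back to detection sets and samples [14, 8]. Lemma 3 adapts the half-integrality of node multiway cut [10] and the branching methods built on it [11, 5, 13]. Theorem 6 uses an adversary argument in the style of [16]. Section 5 uses the balanced crown decomposition of [3], and the three-state markings and budget splitting of [12].

## 3 | NOTATION AND PROBLEM DESCRIPTION

### 3.1 | Notation

The network is a connected undirected graph $G=(\mathcal V,\mathcal E)$ with $V$ nodes and $E$ links. An *attack* is a set of at most $K$ nodes, where $1\le K<V$. For a vector $a$ indexed by nodes, $a(U)=\sum_{v\in U}a_v$. The *$a$-length* of a path is the sum of $a$ over its nodes, ends included. We write $x_+=\max\{x,0\}$.

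A *demand* $d\in\mathcal D$ is a set of one or two nodes with a positive integer weight $w_d$. It survives if it lies in a component of the attacked network that contains a controller. For $U\subseteq\mathcal V$, let
$$g(U)=\sum_{d\in\mathcal D,\ d\subseteq U}w_d .$$
The function $g$ is monotone and superadditive. Two cases are of special interest.

- In the *node measure*, $\mathcal D$ consists of all single nodes, with arbitrary weights. Unit weights give the setting of [9].
- In the *pair measure*, $\mathcal D$ consists of all pairs, with unit weights, so $g(U)=\binom{|U|}2$.

### 3.2 | Problem description

**Node Attack Optimization Problem (NAOP).** Minimize $\Phi_M(A)$ over attacks $A$. Here $\Phi_M(A)$ is the largest surviving weight that $M$ controllers can secure. It equals the sum of the $M$ largest values $g(C)$ over the components $C$ of $G-A$, or the sum of all these values if there are fewer than $M$.

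**Controller Placement Optimization Problem (CPOP).** Maximize $\Gamma(s)$ over placements $s$ of at most $M$ controllers. Here $\Gamma(s)$ is the least surviving weight over all attacks. We denote the optimum by $\Gamma^*$.

A *branching tree* for a formulation repeatedly splits a subproblem in two by fixing a binary variable to 0 or to 1. A subproblem is *infeasible* if its linear relaxation is.

### 3.3 | Example

Let $G(K,n,b)$ consist of two cliques of $b>K$ nodes and $K+1$ disjoint paths of $n$ nodes. Join the first node of every path to all of the first clique, and the last node to all of the second. Every attack misses some path. With unit node weights, therefore, $\Phi_1(A)\ge2b-K$ for every attack $A$.

A fractional attack can nevertheless weaken all the paths at once. Forbidding it to use one node achieves little, because it can move to another node of the same path. It is more useful to ask whether the two cliques remain connected.

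## 4 | COMPACT FORMULATION OF NAOP

### 4.1 | Formulation $\mathbb F5[K,M]$

The variable $a_v$ indicates that $v$ is attacked. The variable $z_{uv}=z_{vu}$ is meant to be 0 when $u$ and $v$ lie in a common component after the attack, and 1 otherwise.

$$
\begin{aligned}
\text{minimize}\quad & Z=MB+\sum_{d\in\mathcal D}w_dt_d && &&\text{(1a)}\\
\text{subject to}\quad & a(\mathcal V)\le K, && &&\text{(1b)}\\
& z_{vv}=a_v, && v\in\mathcal V &&\text{(1c)}\\
& z_{vj}\le z_{vi}+a_j, && v,i,j\in\mathcal V,\ \{i,j\}\in\mathcal E &&\text{(1d)}\\
& z_{uv}\le z_{ui}+z_{iv}, && u,v,i\in\mathcal V &&\text{(1e)}\\
& t_d+y_i^d+\sum_{v\in d}z_{iv}\ge1, && d\in\mathcal D,\ i\in\mathcal V &&\text{(1f)}\\
& \sum_{d\in\mathcal D}w_dy_i^d\le B, && i\in\mathcal V &&\text{(1g)}\\
& a,z\text{ binary},\quad t,y,B\ge0. && &&\text{(1h)}
\end{aligned}
$$

There are $O(V^3)$ variables and constraints, and only the objective depends on $M$. Constraints (1f) and (1g) let each component hold weight $B$ free of charge, and any excess is paid for through $t$.

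Two inequalities hold throughout the linear relaxation. First, (1c) and (1d) give, by induction along a path,
$$z_{uv}\le\text{the $a$-length of any $u$–$v$ path}.\tag{2}$$
Second, take disjoint sets $U_1,\dots,U_m$ with $m\le M$, and any nodes $i_1,\dots,i_m$. Multiply (1f) by $w_d$ for $i=i_j$ and $d\subseteq U_j$, add the rows (1g) for these nodes, and use nonnegativity. This gives
$$Z\ge\sum_{j=1}^m\Big(g(U_j)-\sum_{d\subseteq U_j}w_d\sum_{v\in d}z_{i_jv}\Big).\tag{3}$$

**Theorem 1** *For any demands and weights, fix $a$ to the incidence vector of an attack $A$. The linear relaxation of (1) then has value $\Phi_M(A)$. It has an optimal solution with $z$ binary, and with $t,y$ binary as well if all weights are 1. Its dual has an optimal solution in which the multipliers of (1g) form the incidence vector of a best placement.*

The proof is given in Appendix A. In particular, $\mathbb F5$ is an exact formulation of NAOP.

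### 4.2 | Anchors

We shall branch mainly on a few nodes chosen from spanning trees. Given a set $S$ of *anchors* in a rooted tree, containing the root, let $\rho(v)$ be the nearest anchor on the path from $v$ to the root, possibly $v$ itself. For a non-root anchor $u$, let $u^+$ be its nearest proper ancestor in $S$. The components of the tree minus $S$ are called *pieces*. The map $\rho$ is constant on a piece, and the piece is adjacent to that anchor.

**Lemma 2** *Given a rooted tree with nonnegative node loads of total $L$, and $\tau>0$, one can find in polynomial time at most $1+2L/\tau$ anchors such that every piece has load at most $\tau$ and the tree paths from $u$ to $u^+$ have pairwise disjoint interiors.*

The proof is given in Appendix A. Now put
$$\delta=\varepsilon/5,\qquad N=K+\lceil2K/\delta\rceil .$$
For an attack $X$, order the components $C_1,C_2,\dots$ of $G-X$ by non-increasing $g$, and let $\Lambda=g(C_1)$. The *load* $\ell_v$ is the total weight of the demands that contain $v$ and lie within its component. Thus $\ell(C_j)\le2g(C_j)$.

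If $\Lambda>0$, apply Lemma 2 to a spanning tree of each of the first $N$ components, or of all of them if there are fewer, with
$$\tau=\frac{\delta\Lambda}{2K(K+1)^2}.$$
Call these components *anchored*, and let $S(X)$ be the set of all their anchors. Then
$$|S(X)|\le\sigma:=\big\lceil N\big(1+8K(K+1)^2/\delta\big)\big\rceil=O(K^4/\varepsilon^2).$$

### 4.3 | The branching rule

The rule has three phases. If it calls for branching on a variable that is already fixed, it follows the fixed value.

**Phase 1.** Start with $X=\emptyset$. If $|X|>K$, stop at an infeasible leaf. If $\Lambda=0$, stop with the attack $X$. Otherwise, branch in turn on $a_u$ for $u\in S(X)$. At the first branch $a_u=1$, add $u$ to $X$ and repeat with the new anchors. On the branch where all these variables are 0, go to Phase 2.

**Phase 2.** We build disjoint *classes* of nodes. Each class lies in one component of $G-X$ and has a *leader*. To *classify* a node $v$ with $a_v$ fixed to 0, branch in turn on $z_{vr}$ for the leaders $r$ in its component. The node joins the first class with $z_{vr}=0$. If there is none, it becomes the leader of a new class.

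In the relaxation, $z$ is thus 0 between each classified node and its leader, and 1 between distinct leaders in one component. By (1e) and (2),
$$\text{every path of $G-X$ between different classes has $a$-length at least 1.}\tag{4}$$

Classify the anchors, taking ancestors before descendants. A non-root anchor $u$ is *exceptional* if it does not join the class of $u^+$. By (4), the interior of its path to $u^+$ then has $a$-length at least 1. These interiors are disjoint, so we stop at an infeasible leaf as soon as $K+1$ anchors are exceptional.

**Phase 3.** Separate the classes, or prove that this is impossible, by the following lemma.

**Lemma 3** *A subproblem that completes Phase 2 can be extended, in polynomial time per leaf, by a branching tree with at most $(\sigma+3K+2)^{3K+1}$ leaves. Each leaf is infeasible or comes with a set $Y\subseteq\mathcal V\setminus(X\cup S(X))$ such that $|X|+|Y|\le K$ and $Y$ meets every path of $G-X$ between different classes of anchors.*

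The attack attached to such a leaf is $X\cup Y$. It need not satisfy all the fixings made on the way to the leaf.

**Theorem 4** *For the node measure or the pair measure, the rule builds a branching tree for $\mathbb F5$ with $(K/\varepsilon)^{O(K)}$ leaves. It is deterministic, does not depend on $M$, and takes time $(K/\varepsilon)^{O(K)}$ times a polynomial in the input length. Each leaf is infeasible or carries an attack $A$ such that*
$$\Phi_M(A)\le(1+\varepsilon)Z$$
*for every $M\ge1$ and every point of the linear relaxation at that leaf.*

The proofs of Lemma 3 and Theorem 4 are given in Appendix A.

**Corollary 5** *For either measure, the following can be computed within the time bound of Theorem 4.*

1. *A list of $(K/\varepsilon)^{O(K)}$ attacks such that, for every attack $A^*$, one listed attack $A$ satisfies $\Phi_M(A)\le(1+\varepsilon)\Phi_M(A^*)$ for all $M$ simultaneously.*
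2. *An exact formulation of NAOP of size $(K/\varepsilon)^{O(K)}V^3$ whose linear relaxation has value at least $1/(1+\varepsilon)$ times the optimum, for every $M$.*

For the first part, take the leaf containing the vectors $a,z$ that describe $A^*$. The proof of Theorem 1 completes them to a solution of value $\Phi_M(A^*)$ for each $M$. For the second part, use Balas's extended formulation [2] for the convex hull of the nonempty leaf relaxations, which share a recession cone, and keep $a,z$ binary. This hull lies in the relaxation of (1) and contains all feasible solutions of (1).

The exponent of $1/\varepsilon$ in the running time has the right order. We recall the split-graph reduction (cf. [6, 12]). Given a graph with more than $K\ge2$ vertices and at least $\binom K2$ edges, make its vertices a clique and add, for each original edge, a node adjacent to its two ends. With unit node weights, the optimum for $M=1$ is at most $V-K-\binom K2$ exactly when the original graph has a $K$-clique. Taking $\varepsilon=1/(2V)$ decides this. Under the Exponential Time Hypothesis, $K$-clique has no algorithm with running time $f(K)n^{o(K)}$ on $n$-vertex graphs [4]. Hence no approximation scheme for NAOP runs in time $f(K)(1/\varepsilon)^{o(K)}V^{O(1)}$ under that hypothesis.

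### 4.4 | Comparison with $\mathbb F4[K,M]$

Formulation $\mathbb F4$ of [9] minimizes $MB+\sum_il_i$ over $B\ge0$ and binary $a_i,t_i,l_i,y_i^v$ with $v\ne i$, subject to
$$
\begin{gathered}
a(\mathcal V)\le K,\qquad B\ge1-t_i+\sum_{v\ne i}(y_i^v-a_i),\\
t_i\ge a_i,\qquad l_i\ge t_i-a_i,\qquad a_i\le y_i^v\le1+a_i-t_v,\\
t_v+y_j^v\ge1\quad(\{v,j\}\in\mathcal E),\qquad y_i^v-y_j^v\le a_i\quad(\{i,j\}\in\mathcal E,\ v\ne i,j).
\end{gathered}\tag{5}
$$
The constraint on $l_i$ is written here with the sign needed to linearize $(1-a_i)t_i$.

**Theorem 6** *Let $m\ge K\ge2$ and $M=1$. There is a network with $O(Km)$ nodes and unit weights for which the following holds. If every feasible leaf of a branching tree for $\mathbb F4$ has relaxation value at least $1/1.1$ times the optimum, then the tree has at least $\binom m{\lfloor K/2\rfloor}$ leaves.*

The proof is given in Appendix B and uses the network of Section 3.3. For fixed $K$, the lower bound is $\Omega(V^{\lfloor K/2\rfloor})$, whereas the bound in Theorem 4 is a constant.

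## 5 | SINGLE-LEVEL FORMULATION OF CPOP

By [12], CPOP has no exact mixed-integer formulation constructible in polynomial time unless $\mathrm{NP}=\Sigma_2^P$. We give an approximate one for the node measure, writing $w(U)=g(U)$ and $W=w(\mathcal V)$. We assume $K<M\le V$, since for $M\le K$ the attacker removes all controllers.

### 5.1 | Markings and scenarios

We use the following consequence of [3, Definition 6 and Theorem 7]. For each integer $2\le\mu\le W$, one can compute in polynomial time a set $H\subseteq\mathcal V$ and a family $\mathfrak R$ of node sets, each of weight at most $3\mu-3$, with two properties:

- $G$ contains $\nu(\mu):=|H|+|\mathfrak R|$ disjoint connected sets of weight at least $\mu$;
- every component of $G-H$ has weight less than $\mu$ or lies in $\bigcup\mathfrak R$.

Put $\nu(1)=V$. Since $\nu(1)>K\ge\nu(W)$, bisection finds an integer $\lambda$ with $\nu(\lambda)>K\ge\nu(\lambda+1)$. Placing a controller in each of $K+1$ disjoint connected sets of weight at least $\lambda$ shows that $\Gamma^*\ge\lambda$. Let $H$ be the set computed for $\mu=\lambda+1$. Then $|H|\le K$, and the components $C_1,\dots,C_m$ of $G-H$ each weigh at most $3K\lambda$.

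A *marking* of a node set declares each node alive, attacked or dead, with no link between an alive node and a dead one. The value $\Gamma(s)$ is the least alive weight of a marking of $\mathcal V$ with at most $K$ attacked nodes and no dead controller. Indeed, survivors are alive in every such marking, and the actual outcome of an attack is such a marking.

For a marking $\pi$ of $H$, let $w(\pi)$ be its alive weight and $k(\pi)$ its number of attacked nodes. For $0\le k\le K$, let $f_{\pi j}(k)$ be the least alive weight in $C_j$ over the extensions of $\pi$ to $H\cup C_j$ that have at most $k$ attacked nodes in $C_j$ and no dead controller in $C_j$. An empty minimum is $\infty$. Then
$$\Gamma(s)=\min\Big\{w(\pi)+\sum_jf_{\pi j}(k_j):\ \pi\text{ has no dead controller},\ k(\pi)+\sum_jk_j\le K\Big\}.\tag{6}$$

In this section, put $\tau=\varepsilon\lambda/(2K)$. For $X\subseteq C_j$, call a component of $C_j-X$ *heavy* if it weighs more than $\tau$. Apply Lemma 2, with loads $w$, to a spanning tree of each heavy component. The resulting anchor set $S_j(X)$ has size at most $3w(C_j)/\tau\le\sigma':=18K^2/\varepsilon$.

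Let $\mathcal X_j$ be the smallest family that contains $\emptyset$ and contains $X\cup\{u\}$ whenever $X\in\mathcal X_j$, $|X|<K$ and $u\in S_j(X)$. A *scenario* $\omega$ for $(\pi,j)$ consists of

- a set $X_\omega\in\mathcal X_j$;
- at most $K$ heavy components of $C_j-X_\omega$, called *open*;
- a state, alive or dead, for each anchor of an open component, such that at most $K$ anchors $u$ differ in state from $u^+$.

A scenario is determined by $X_\omega$, the roots of the open components with their states, and the anchors at which the state changes. So each pair $(\pi,j)$ has at most $(\sigma'+1)^{2K}(2\sigma'+1)^K$ scenarios, and they do not depend on $s$.

Let $G_\omega$ be the graph induced by $C_j\setminus X_\omega$ and the unattacked nodes of $H$. Its *sources* are the alive anchors, the alive nodes of $H$, and the controllers in $C_j\setminus X_\omega$. Its *sinks* are the dead anchors and the dead nodes of $H$. A node of $C_j\setminus X_\omega$ is *removable* unless it is an anchor of an open component. Define $\kappa_\omega$ as $|X_\omega|$ plus the least number of removable nodes meeting all source–sink paths, including one-node paths.

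Let $U_\omega$ consist of

- the nodes $v$ of open components for which $\rho(v)$ is alive;
- all nodes of those non-open components of $C_j-X_\omega$ that contain a controller or are adjacent to an alive node of $H$.

Finally, put $\tilde f_{\pi j}(k)=\min\{w(U_\omega):\kappa_\omega\le k\}$.

**Lemma 7** *For every placement and all $\pi,j,k$, the values $f_{\pi j}(k)$ and $\tilde f_{\pi j}(k)$ are both infinite or differ by at most $k\tau$.*

The proof is given in Appendix C.

### 5.2 | Formulation $\mathbb F6[K,M]$

For each scenario, build a flow network from $G_\omega$. Split every node into an entry and an exit, joined by an arc of capacity 1 if the node is removable and $K+1$ otherwise. Each link gives two exit-to-entry arcs of capacity $K+1$. Connect a super-source to the entries of the alive anchors and the alive nodes of $H$, and connect the exits of the sinks to a super-sink, all with capacity $K+1$. Also connect the super-source to the entry of each $v\in C_j\setminus X_\omega$ with capacity $(K+1)s_v$.

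Let $F_\omega$ be the value of a feasible flow, described by the usual linear constraints. Let $e_\omega$ be the expression for $w(U_\omega)$ in which the indicator that a component $Q$ contains a controller is replaced by a variable $q_Q$, with $0\le q_Q\le1$ and $q_Q\le s(Q)$. The formulation consists of these constraints and the following ones, where $0\le k'\le k\le K$ and $\omega$ ranges over the scenarios for $(\pi,j)$.

$$
\begin{aligned}
\text{maximize}\quad & Z &&\text{(7a)}\\
\text{subject to}\quad & s(\mathcal V)\le M, &&\text{(7b)}\\
& (k+1-|X_\omega|)\,\beta_{\omega k}\le F_\omega, &&\text{(7c)}\\
& h_{\pi jk}\le e_\omega+W\beta_{\omega k}, &&\text{(7d)}\\
& p_{\pi0k}=w(\pi),\qquad p_{\pi jk}\le p_{\pi,j-1,k-k'}+h_{\pi jk'}, &&\text{(7e)}\\
& Z\le p_{\pi,m,K-k(\pi)}+W\sum_{v\text{ dead in }\pi}s_v, &&\text{(7f)}\\
& s,\beta\text{ binary},\quad h,p\ge0. &&\text{(7g)}
\end{aligned}
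$$

Constraint (7c) lets the operator rule out a scenario at budget $k$ by exhibiting a flow. Constraint (7d) accounts for the scenarios that remain. Constraints (7e) and (7f) model the attacker's division of the budget among the components.

**Theorem 8** *For the node measure and $K<M\le V$, formulation $\mathbb F6$ has $(K/\varepsilon)^{O(K)}E$ variables and constraints. It can be constructed in time $(K/\varepsilon)^{O(K)}$ times a polynomial in the input length. For every fixed placement $s$, its optimum differs from $\Gamma(s)$ by at most $\varepsilon\Gamma^*/2$. Consequently, every optimal solution satisfies $\Gamma(s)\ge(1-\varepsilon)\Gamma^*$.*

The proof is given in Appendix C.

## 6 | FINAL REMARKS

The relaxation in [9] is exact after the attack has been fixed. For node weights and pair counts, we have shown that a number of subproblems depending only on $K$ and $\varepsilon$ suffices for accuracy $1+\varepsilon$, provided that one may branch on connectivity.

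These are worst-case bounds with large constants, and we have run no numerical experiments. We claim no guarantee for the relaxation of $\mathbb F5$ before branching, and no lower bound for the pseudo-component formulations of [9]. Theorem 8 bounds the size of $\mathbb F6$, not the time needed to solve it. It remains open whether Theorem 4 holds with $(1/\varepsilon)^{O(K)}$ leaves, and whether it extends to arbitrary weights on pairs.

## References

[1] A. Arulselvan, C.W. Commander, L. Elefteriadou, and P.M. Pardalos, *Detecting critical nodes in sparse graphs*, Comput. Oper. Res. **36** (2009), 2193–2200.

[2] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discr. Appl. Math. **89** (1998), 3–44.

[3] K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif, *Balanced crown decomposition for connectivity constraints*, ESA, 2021; arXiv:2011.04528.

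[4] J. Chen, X. Huang, I.A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, J. Comput. Syst. Sci. **72** (2006), 1346–1367.

[5] M. Cygan, M. Pilipczuk, M. Pilipczuk, and J.O. Wojtaszczyk, *On multiway cut parameterized above lower bounds*, ACM Trans. Comput. Theory **5** (2013).

[6] P.G. Drange, M.S. Dregi, and P. van 't Hof, *On the computational complexity of vertex integrity and component order connectivity*, Algorithmica **76** (2016), 1181–1202.

[7] K.I. Encz, M. Mastrolilli, and E. Vercesi, *Branch-and-bound algorithms as polynomial-time approximation schemes*, arXiv:2504.15885, 2025.

[8] U. Feige and M. Mahdian, *Finding small balanced separators*, STOC, 2006.

[9] B. Fortz, M. Mycek, M. Pióro, and A. Tomaszewski, *Min-max optimization of node-targeted attacks in service networks*, Networks **83** (2024).

[10] N. Garg, V.V. Vazirani, and M. Yannakakis, *Multiway cuts in node weighted graphs*, J. Algorithms **50** (2004), 49–61.

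[11] S. Guillemot, *FPT algorithms for path-transversal and cycle-transversal problems*, Discr. Optim. **8** (2011), 61–71.

[12] G. Gutowski, K. Junosza-Szaniawski, A. Lauerbach, and A. Wolff, *Modelling network resilience: The complexity of some graph division games*, arXiv:2605.17572, 2026.

[13] Y. Iwata, M. Wahlström, and Y. Yoshida, *Half-integrality, LP-branching, and FPT algorithms*, SIAM J. Comput. **45** (2016), 1377–1411.

[14] J. Kleinberg, *Detecting a network failure*, FOCS, 2000.

[15] D. Knop, N. Melissinos, and M. Vasilakis, *Parameterized critical node cut revisited*, arXiv:2506.23363, 2025.

[16] P. Pudlák and R. Impagliazzo, *A lower bound for DLL algorithms for k-SAT*, SODA, 2000.

## A | PROOFS OF THEOREM 1, LEMMAS 2 AND 3, AND THEOREM 4

**Proof of Theorem 1.** Apply (3) to the $M$ components of $G-A$ with largest $g$, or to all of them if there are fewer, taking $i_j\in U_j$. By (2), the subtracted terms vanish, so $Z\ge\Phi_M(A)$. This derivation is a linear combination of constraints. It uses (1g) with multiplier 1 at the nodes $i_j$ and 0 elsewhere.

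For the reverse inequality, give $z$ its intended values, which satisfy (1c)–(1e). Let $B$ be the $M$-th largest value $g(C)$, or 0 if there are fewer than $M$ components. For each component $C$, choose $t_d\in[0,1]$, for $d\subseteq C$, such that
$$\sum_{d\subseteq C}w_dt_d=(g(C)-B)_+ .$$
With unit weights, these values can be binary. Put $y_i^d=1-t_d$ when $i\in C$ and $d\subseteq C$, and set all other $t,y$ to 0.

Constraint (1f) holds because its sum of $z$-variables vanishes only if $i$ and $d$ lie in one component. For $i\in C$, the left side of (1g) is $\min\{g(C),B\}$. The objective value is $MB+\sum_C(g(C)-B)_+=\Phi_M(A)$. So this solution and the dual multipliers above are both optimal. ∎

**Proof of Lemma 2.** Repeatedly select a deepest node whose remaining subtree has load greater than $\tau$, and discard that subtree. At most $L/\tau$ nodes are selected. Removing them from the original tree leaves components of load at most $\tau$. Close the selected set under lowest common ancestors, which at most doubles its size, and add the root.

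Suppose that the paths of two anchors $u\ne u'$ share an interior node. Neither anchor is an ancestor of the other, since no anchor is interior to such a path. Their lowest common ancestor is then interior to both paths. It is an anchor, a contradiction. ∎

**Proof of Lemma 3.** Work in $G'=G-X$. We continue to classify nodes, so (4) remains valid. Let $X'$ be the set of nodes fixed to $a_v=1$ during this phase, initially empty.

Number the classes by positive integers. A *labeling* assigns a nonnegative integer to each link of $G'$, with label $j$ on all links incident to class $j$. Define $c_v$ to be

- $0$ if all links at $v$ have the same label;
- $1$ if two different nonzero labels occur at $v$;
- $1/2$ otherwise.

The cost of a labeling is $|X'|+\sum_{v\notin X'}c_v$. Let $\kappa$ be the minimum cost, or $\infty$ if there is no labeling.

*Claim 1: $\kappa$ equals the minimum of $a(G')$ over vectors $a\ge0$ that equal 1 on $X'$, vanish on classified nodes, and satisfy (4). An optimal labeling can be found in polynomial time.*

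Along a path between different classes, the labels start and end with different nonzero values. The path therefore contains a node of cost 1 or two nodes of cost $1/2$. So a labeling gives a feasible vector of the same cost, by putting $a_v=c_v$ outside $X'$.

Conversely, let $a$ be feasible. Let $D_j(e)$ be the least $a$-length of a path from class $j$ to an end of link $e$. Choose $\theta$ uniformly in $(0,1/2)$. Give $e$ label $j$ if $D_j(e)<\theta$, and label 0 if there is no such $j$. By (4), this defines a labeling.

Fix a non-isolated node $v$, and put $m_j=\min_{e\ni v}D_j(e)$. Every link $e$ at $v$ satisfies $D_j(e)\le m_j+a_v$. Also, $m_j+m_{j'}+a_v\ge1$ for $j\ne j'$, by (4). Let $m\le m'$ be the two smallest of the $m_j$, with missing values taken as $\infty$. If $c_v>0$, then $m<\theta\le m+a_v$. If $c_v=1$, then also $m'<\theta$. Hence
$$\mathbb E[c_v]\le\min\{a_v,(\tfrac12-m)_+\}+(\tfrac12-m')_+\le a_v .$$
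The last inequality is immediate if $m'\ge1/2$, and otherwise follows from $1-m-m'\le a_v$.

Some threshold thus gives cost at most $a(G')$. The linear program is solvable in polynomial time, using shortest paths for separation, and only polynomially many thresholds need to be tried. This proves Claim 1.

*Claim 2: If $\kappa<\infty$, one can find in polynomial time either an optimal labeling with no zero label, or a link that has label 0 in every optimal labeling.*

For labelings $\varphi,\psi$, let $\varphi\sqcap\psi$ keep the labels on which they agree and be 0 elsewhere. Let $\varphi\sqcup\psi$ be 0 where they have different nonzero labels, and their maximum elsewhere. Both are labelings. We check that
$$c_v(\varphi\sqcap\psi)+c_v(\varphi\sqcup\psi)\le c_v(\varphi)+c_v(\psi).$$
Assume $c_v(\varphi)\le c_v(\psi)$, and consider only the links at $v$.

- If $\varphi\equiv0$, the two results are $0$ and $\psi$.
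- If $\varphi\equiv j\ne0$, each result costs at most $1/2$, which suffices when $c_v(\psi)=1$. Otherwise $\psi$ uses at most one nonzero label. Then one result is constant and the other costs $c_v(\psi)$.
- If $c_v(\varphi)=1/2$, then $\varphi\sqcap\psi$ costs at most $1/2$, which suffices when $c_v(\psi)=1$. Otherwise each labeling uses one nonzero label. If these agree, both results cost at most $1/2$. If they differ, $\varphi\sqcap\psi\equiv0$.
- If both cost 1, there is nothing to prove.

It follows that if $\varphi,\psi$ are optimal, so are $\varphi\sqcup\psi$ and $(\varphi\sqcup\psi)\sqcup\varphi$. The latter is nonzero wherever $\varphi$ or $\psi$ is.

To test whether a link can have label $j\ne0$ in an optimal labeling, subdivide it by a new node of class $j$ and apply Claim 1. By symmetry, it suffices to try the existing class numbers and one unused number. If every link passes some test, merge the resulting optimal labelings as above. This proves Claim 2.

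Now repeat the following step.

1. If $|X|+\kappa>K$, stop. The subproblem is infeasible by (1b), (4) and Claim 1.
2. If there is an optimal labeling with no zero label, stop with $Y=X'\cup\{v:c_v=1\}$. This set has size $\kappa$, avoids all classified nodes, and separates the classes.
3. Otherwise, take a link that has label 0 in every optimal labeling. Neither end is classified. Some end $v$ lies outside $X'$, since otherwise the label could be changed at no cost. Branch on $a_v$. If $a_v=1$, add $v$ to $X'$. If $a_v=0$, classify $v$.

Adding $v$ to $X'$ does not decrease $\kappa$. Classifying $v$ excludes all previously optimal labelings, so it increases $\kappa$ by at least $1/2$. We branch only while $|X'|\le\kappa\le K$. Hence case 3 occurs at most $3K+1$ times on any root-to-leaf path. Each occurrence has at most $\sigma+3K+2$ outcomes. ∎

**Proof of Theorem 4.** *Size.* Phase 1 has at most $(\sigma+1)^{K+1}$ outcomes. An outcome of Phase 2 is determined by its at most $K+1$ exceptional anchors and their classes, so there are at most $(\sigma^2+1)^{K+1}$ of them. Lemma 3 now gives the bounds on size and time.

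If a leaf has $\Lambda=0$, its attack has value 0. It remains to consider a feasible leaf of Phase 3, with attack $A=X\cup Y$.

For each class $T$ at the end of Phase 2, form the *region* $\{v:\rho(v)\in T\}$. Regard each unanchored component of $G-X$ as a region too. The regions partition $\mathcal V\setminus X$. Fix $M$, and select the $M$ regions with largest $g$, or all regions if there are fewer. Break ties in favor of regions in anchored components. Let $\Psi$ be the total value of the selected regions. We prove that
$$K\tau\le\delta\Psi,\qquad\Phi_M(A)\le\Psi+K\tau,\qquad Z\ge(1-\delta)\Psi-K\tau.\tag{8}$$

*First inequality.* It suffices to find a region of value at least $\Lambda/(2(K+1)^2)$. There are at most $K$ exceptional anchors, so $C_1$ splits into at most $K+1$ regions. This settles the node measure.

For the pair measure, put $n=|C_1|\ge2$. If $n\ge2(K+1)$, some region has $r\ge n/(K+1)\ge2$ nodes, and
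$$\binom r2\ge\frac{r^2}4\ge\frac{\Lambda}{2(K+1)^2}.$$
If $n<2(K+1)$, then $\tau<1$, while every node of $C_1$ has load at least 1. All its nodes are therefore anchors. An exceptional anchor in $C_1$ would violate (4), so $C_1$ is itself a region.

*Second inequality.* Let $P$ be the union of the pieces met by $Y$. Then $\ell(P)\le K\tau$. In an anchored component, every node $v\notin P$ remains connected to $\rho(v)$ after the attack. Since $Y$ separates the classes, for each component $C$ of $G-A$ the set $C\setminus P$ lies in a single region. Moreover,
$$g(C)\le g(C\setminus P)+\ell(C\cap P).$$
Sum this over any $M$ or fewer components, and use superadditivity within each region. The result is $\Phi_M(A)\le\Psi+K\tau$.

*Third inequality.* Apply (3) to the selected regions. For a region in an anchored component, take its leader $r$ as the node $i_j$. Then $z_{rv}=0$ for the anchors of the region. For $v$ in one of its pieces $Q$, (1e) and (2) give
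$$z_{rv}\le z_{r\rho(v)}+z_{\rho(v)v}\le a(Q).$$
The terms subtracted in (3) for these regions therefore total at most $\sum_Q\ell(Q)a(Q)\le K\tau$.

For an unanchored component $C$, take any of its nodes as $i_j$. By (2), the subtracted term is at most $\ell(C)a(C)\le2g(C_{N+1})a(C)$. These terms total at most $2Kg(C_{N+1})$.

If such a component is selected, consider the anchored components with no exceptional anchor. There are at least $N-K$ of them. Each is a region of value at least $g(C_{N+1})$, so all of them are selected. Thus
$$\Psi\ge(N-K)g(C_{N+1})\ge2Kg(C_{N+1})/\delta,$$
and the unanchored components lose at most $\delta\Psi$. This proves (8).

It follows that $\Phi_M(A)\le(1+\delta)\Psi$ and $Z\ge(1-2\delta)\Psi$. Finally, $(1+\delta)/(1-2\delta)\le1+5\delta=1+\varepsilon$, because $\delta\le1/5$. ∎

## B | PROOF OF THEOREM 6

Use $G(K,n,b)$ with $n=2m+1$ and $b=20(K+3)n$. Its optimum is at least $2b-K>1.1\cdot1.8b$. So a subproblem whose relaxation has a point of value at most $1.8b$ cannot be a leaf.

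We walk down the tree while *committing* nodes to one of three types:

- *attacked*, with $a_v=t_v=1$;
- *excess*, with $a_v=0$ and $t_v=1$;
- *counted*, with $a_v=t_v=0$.

Uncommitted nodes are *free*. For committed $v$, put $l_v=t_v-a_v$. Put $y_i^v=1$ if $v$ is counted, and $y_i^v=a_i$ if $v$ is attacked or excess. Also put $y_i^v=1$ for all $v$ if $i$ is attacked. A variable is *settled* if the commitments determine its value through these rules. Later commitments never change that value.

An unsettled variable can be given either value, as follows.

- For $a_i$ with $i$ free, make $i$ counted (value 0) or attacked (value 1). Do the same for $y_i^v$ when $i$ is free and $v$ is attacked or excess.
- For $t_i$ or $l_i$ with $i$ free, make $i$ counted (value 0) or excess (value 1).
- For $y_i^v$ with $v$ free and $i$ not attacked, make $v$ counted to get value 1. To get value 0, make $v$ excess and, if $i$ is free, make $i$ counted.

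Each choice commits at most two nodes. Choosing 0 attacks no node, and choosing 1 attacks at most one. When the tree branches on a settled variable, the walk follows its value without making a choice.

Suppose that at most $m$ choices have been made, of which at most $K/2$ were 1. We construct a point of the current relaxation with value at most $1.8b$.

Fewer than $n$ nodes are committed, so each of the $K+1$ paths has a free node. Set $a=1/4$ at one free node of each path, and $a=0$ at all other free nodes. Then $a(\mathcal V)\le K/2+(K+1)/4\le K$. Let $D(v,i)$ be the least $a$-length of a $v$–$i$ path. For free $v$, put
$$t_v=a_v,\qquad l_v=0,\qquad y_i^v=a_i+(1-D(v,i))_+ .$$
These values lie in $[0,1]$ and agree with all settled variables.

For committed $v$, the constraints of (5) that do not involve $B$ are immediate. For free $v$, they follow from three facts:

- $D(v,i)\ge\max\{a_v,a_i\}$;
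- $D(v,j)\le a_v+a_j$ when $\{v,j\}\in\mathcal E$;
- $D(v,j)\le D(v,i)+a_j$ when $\{i,j\}\in\mathcal E$.

In the lower bound on $B$ indexed by $i$, a free node $v$ contributes $(1-D(v,i))_+$, and every node contributes at most 1. Let $D_1,D_2$ be the least $a$-lengths of paths from $i$ to the two cliques. Every path between the cliques has $a$-length at least $1/4$, so $D_1+D_2\ge1/4$. The free clique nodes therefore contribute at most $7b/4$.

We may thus take $B=7b/4+(K+2)n$. Since $\sum_il_i\le n$, the objective value is at most $7b/4+(K+3)n=1.8b$.

Consequently, every sequence of $m$ choices with exactly $\lfloor K/2\rfloor$ ones can be completed without reaching a leaf. Different sequences lead into disjoint subtrees, which proves the bound. ∎

## C | PROOFS OF LEMMA 7 AND THEOREM 8

**Proof of Lemma 7.** First take a marking attaining a finite value $f_{\pi j}(k)$, and let $A\subseteq C_j$ be its attacked set in $C_j$. Starting from $X=\emptyset$, add nodes of $A\cap S_j(X)$ to $X$, one at a time, until that intersection is empty. Then $X\in\mathcal X_j$, and $Y=A\setminus X$ contains no anchor.

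Open the heavy components met by $Y$, and give their anchors the states they have in the marking. If $u$ and $u^+$ differ in state, the interior of their path meets $Y$. By Lemma 2, this happens at most $K$ times. We have therefore defined a scenario $\omega$.

No source is dead and every sink is dead, so $Y$ meets every source–sink path. Thus $\kappa_\omega\le k$.

Each node of $Y$ lies in a piece or in a non-heavy component of $C_j-X$, and each of these sets weighs at most $\tau$. Outside the at most $k$ such sets met by $Y$, every node of $U_\omega$ is joined by an unattacked path to an alive anchor, a controller, or an alive node of $H$. It is therefore alive. Hence $\tilde f_{\pi j}(k)\le f_{\pi j}(k)+k\tau$.

Conversely, take a scenario with $\kappa_\omega\le k$ and a corresponding separating set $Y$. Mark $X_\omega\cup Y$ attacked. Mark alive the nodes of $C_j$ reachable from a source in $G_\omega-Y$, and mark the other nodes of $C_j$ dead. No sink is reachable, so this extends $\pi$ to a marking with no dead controller in $C_j$.

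Consider an alive node $v\in C_j\setminus U_\omega$. If $v$ were in a non-open component, that component would contain no source and all its neighbors in $G_\omega$ would be sinks. Then $v$ would not be reachable. So $v$ lies in an open component and $\rho(v)$ is a sink. It follows that $v$ belongs to a piece met by $Y$. These pieces weigh at most $k\tau$ in total, so $f_{\pi j}(k)\le w(U_\omega)+k\tau$. ∎

**Proof of Theorem 8.** There are at most $3^K$ markings $\pi$, and $(K/\varepsilon)^{O(K)}$ scenarios for each pair $(\pi,j)$. A scenario contributes $O(K^2)$ variables and constraints, plus a number proportional to the number of nodes in $C_j$ and links incident to it. Summing over $j$ gives the size bound. Enumerating the scenarios gives the time bound.

Fix a binary placement $s$. A cut of capacity at most $K$ in a scenario's flow network uses no arc of capacity $K+1$. By the max-flow min-cut theorem, (7c) therefore permits $\beta_{\omega k}=1$ exactly when $\kappa_\omega>k$. The largest possible value of $e_\omega$ is $w(U_\omega)\le W$. All these maxima can be attained together.

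Thus the largest value of $h_{\pi jk}$ is $\tilde f_{\pi j}(k)$ when that is finite, and is at least $W$ otherwise. By induction on $j$, constraints (7e) and (7f) make the optimum equal to the minimum of
$$w(\pi)+\sum_jh_{\pi jk_j}+W\sum_{v\text{ dead in }\pi}s_v$$
over all $\pi$ and all budgets with $k(\pi)+\sum_jk_j\le K$, where $h$ takes its largest values.

A term involving a dead controller in $H$ or an infinite $\tilde f$ is at least $W$. The term with all of $H$ alive and all $k_j=0$ involves neither and is at most $W$, by Lemma 7. So the optimum is the right side of (6) with $\tilde f$ in place of $f$. By Lemma 7, it differs from $\Gamma(s)$ by at most
$$K\tau=\varepsilon\lambda/2\le\varepsilon\Gamma^*/2 .$$
Applying this bound to an optimal placement of $\mathbb F6$ and to an optimal placement of CPOP proves the last assertion. ∎
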